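\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\title{A Necessary and Sufficient Condition for Geometric Ergodicity of Directional Metropolis-Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize geometric ergodicity of the directional Metropolis-Hastings algorithm of Mallik and Jones, and of the Metropolis-adjusted Langevin algorithm, for every positive continuously differentiable target and every step size. The chain is geometrically ergodic exactly when, from all distant states, it doubles the target density within three steps with probability bounded away from zero. We show that at states with a large gradient this follows from a lower bound on the acceptance rate alone. Hence, if the gradient of the log density diverges, such a bound is necessary and sufficient. No convexity, control of the Hessian or inward drift is assumed. We also prove that geometric ergodicity forces pointwise exponential decay of the target, and that inward drift together with a lower bound on the acceptance rate is not sufficient in general.
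\end{abstract}

\section{Introduction}
\label{sec:intro}
Markov chain Monte Carlo estimates an expectation by an average along a simulated chain, and the usual way to justify error bars for that average is to prove that the chain is geometrically ergodic. For samplers that follow the gradient of the target, the known sufficient conditions are far from the known necessary ones. In this paper we give a condition that is both.

Let $f$ be a positive, continuously differentiable probability density on $\real^d$. Write $\pi(dx)=f(x)\,dx$ and $U=-\log f$. From the state $x$, the Metropolis-Hastings algorithm draws $y$ from a proposal density $q(x,\cdot)$ and moves there with probability
\[
\alpha(x,y)=\min\Big\{1,\frac{f(y)q(y,x)}{f(x)q(x,y)}\Big\}.
\]
Directional Metropolis-Hastings (DMH), introduced by \citet{mj}, takes $q(x,\cdot)$ to be the $\mathrm N_d(\mu(x),\Sigma(x))$ density, where
\[
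\mu(x)=x+h\nabla\log f(x),\qquad \Sigma(x)=tI_d+(s-1)g(x)g(x)^T
\]
and $g(x)$ is the unit vector along $\nabla\log f(x)$. At critical points we let $g(x)$ be a fixed unit vector. Throughout, $h>0$, $t>0$ and $t+s>1$; the last two conditions say that $\Sigma(x)$ is positive definite. The choice $s=1$, $t=2h$ is the Metropolis-adjusted Langevin algorithm (MALA).

Let $A(x)=\{y:\alpha(x,y)=1\}$ and $I(x)=\{y:\|y\|\le\|x\|\}$. Theorem 2 of \citet{mj}, which is modelled on Theorem 4.1 of \citet{rtb}, asserts geometric ergodicity when $s\le1$ and
\begin{equation}\label{eq:mj}
\eta:=\liminf_{\|x\|\to\infty}\big(\|x\|-\|\mu(x)\|\big)>0,\qquad
\lim_{\|x\|\to\infty}\int_{A(x)\Delta I(x)}q(x,y)\,dy=0 .
\end{equation}
The second condition is called inward convergence; \citet{lbbg} use a one-sided version of it. \citet{drvz} and \citet{rz} replace it by a lower bound on the acceptance rate, which is necessary \citep{rta}, but they then need $\mu$ to pull inward strongly enough. For MALA, \citet{odm} assume a bounded Hessian and convexity in the tails, and \citet{lt} obtain explicit spectral gaps under strong log-concavity. Both require a small step size.

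Our criterion asks only whether the chain has a fair chance of doubling the value of $f$ within three steps. The main difficulty is that $\nabla U$ may be unbounded and may oscillate on arbitrarily small scales. The chain can then make long jumps, and two nearby states can have nearly disjoint proposal distributions.

Section~\ref{sec:dist} builds a distance suited to such jumps, and Section~\ref{sec:stab} states the main results. Section~\ref{sec:ex} gives explicit tuning conditions and a counterexample. Section~\ref{sec:ext} treats position-dependent MALA. The longer proofs are in the appendices.

\section{Construction of a Distance for the DMH Kernel}
\label{sec:dist}
We write $|S|$ for Lebesgue measure, $B(x,r)$ for the closed Euclidean ball and $B_r=B(0,r)$. The letters $c,C$ denote positive constants that do not depend on the states involved. The eigenvalues of $\Sigma(x)$ belong to $\{t,t+s-1\}$, so there is $b\ge1$ with
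\begin{equation}\label{eq:gauss}
b^{-1}e^{-b\|y-\mu(x)\|^2}\le q(x,y)\le b\,e^{-\|y-\mu(x)\|^2/b}.
\end{equation}
The density of accepted moves and the acceptance rate are
\[
k(x,y)=\min\{q(x,y),\,f(y)q(y,x)/f(x)\},\qquad a(x)=\int k(x,y)\,dy,
\]
and the transition kernel is $P(x,dy)=k(x,y)\,dy+(1-a(x))\delta_x(dy)$. Since $k$ is bounded below on compact sets, the chain is irreducible and aperiodic, compact sets are small, and $a$ is bounded below on them.

A move between states of comparable density is likely only when $y$ is near $\mu(x)$ and $x$ is near $\mu(y)$. However long it is, such a move nearly preserves the unordered pair $\{x,\mu(x)\}$. We therefore define
\begin{align*}
\rho_+(x,y)&=\max\{\|x-y\|,\|\mu(x)-\mu(y)\|\},\\
\rho_-(x,y)&=\max\{\|x-\mu(y)\|,\|\mu(x)-y\|\},\qquad \rho=\min\{\rho_+,\rho_-\}.
\end{align*}
For signs $\sigma,\sigma'$ we have $\rho_{\sigma\sigma'}(x,z)\le\rho_\sigma(x,y)+\rho_{\sigma'}(y,z)$, so $\rho$ is a pseudometric. Its balls $N(x,r)=\{y:\rho(x,y)\le r\}$ have polynomial volume whatever $\mu$ is:
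\begin{equation}\label{eq:vol}
N(x,r)\subset B(x,r)\cup B(\mu(x),r),\qquad |N(x,r)|\le2|B_r|.
\end{equation}
For $K\ge1$ let $E_K(x)=\{y:k(x,y)\ge1/K\}$ be the set of likely moves from $x$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item For all $x,y$ and $0<\beta<1$,
\[
b^{-1}e^{-b\rho_-(x,y)^2}\min\Big\{1,\frac{f(y)}{f(x)}\Big\}\le k(x,y)\le b\Big(\frac{f(y)}{f(x)}\Big)^{\beta}e^{-\beta(1-\beta)\rho_-(x,y)^2/b}.
\]
\item If $y\in E_K(x)$, then $f(y)\ge f(x)/(bK)$, $\|y-\mu(x)\|^2\le b\log(bK)$, and
\[
\rho_-(x,y)^2\le b\log\big(bK\max\{1,f(y)/f(x)\}\big).
\]
\item $\sup_x\int_{E_K(x)^c}k(x,y)\,dy\to0$ as $K\to\infty$. For each $\eps>0$ there is $K$ such that $\int_Sk(x,y)\,dy\ge\eps$ implies $|S\cap E_K(x)|\ge1/K$, for all $x$ and all Borel $S$.
\item If $\operatorname{ess\,inf}a>0$, then $\inf a>0$ and $f(x)\to0$ as $\|x\|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
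See Appendix~\ref{app:basic}.
\end{proof}

\section{Stability Properties of DMH}
\label{sec:stab}
The chain $\{X_n\}$ is \emph{geometrically ergodic} if there is $\gamma<1$ such that $\|P^n(x,\cdot)-\pi\|_{TV}=O(\gamma^n)$ for almost every $x$. Given a function $V$ with $\inf V>0$, it is \emph{$V$-uniformly ergodic} if there are $C$ and $\gamma<1$ such that
\[
|P^n\phi(x)-\pi(\phi)|\le CV(x)\gamma^n\qquad\text{for all $x$, all $n$ and all }|\phi|\le V .
\]
Our criterion is stated in terms of
\[
D_x=\{y:f(y)\ge2f(x)\},\qquad p_n(x)=\Pr(X_j\in D_x\text{ for some }j\le n\mid X_0=x).
\]

\begin{theorem}\label{thm:main}
Let $f$ be any positive $C^1$ density on $\real^d$, and let $h>0$, $t>0$, $t+s>1$. The following are equivalent.
\begin{enumerate}[(a)]
\item DMH is geometrically ergodic.
\item $f$ is bounded, and DMH is $f^{-\beta}$-uniformly ergodic for every $0<\beta<1$.
\item $\liminf_{\|x\|\to\infty}p_3(x)>0$.
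\item $\inf a>0$, and $\liminf_jp_2(x_j)>0$ for every sequence with $\|x_j\|\to\infty$ along which $\nabla U$ is bounded.
\end{enumerate}
They also hold whenever $\liminf_{\|x\|\to\infty}p_n(x)>0$ for some $n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In a drift condition, the gain from good moves has to outweigh the loss from bad ones. Here no such comparison is needed, and any positive lower bound suffices. Condition (d) says moreover that states with a large gradient need no check beyond their acceptance rate. When the gradient diverges, the second half of (d) is vacuous, which gives the following.

\begin{corollary}\label{cor:steep}
If $\|\nabla U(x)\|\to\infty$ as $\|x\|\to\infty$, then DMH is geometrically ergodic if and only if $\inf a>0$.
\end{corollary}

This is a counterpart for gradient proposals of the theorem of \citet{jh} on random walk Metropolis with super-exponential targets. Unlike that theorem and those of \citet{rz}, it puts no condition on the direction of the gradient. When the gradient does not diverge, inward acceptance is needed only where it stays bounded.

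\begin{corollary}\label{cor:inward}
Suppose that $\inf a>0$, that $\liminf_{\|x\|\to\infty}\langle x/\|x\|,\nabla U(x)\rangle>0$, and that $\int_{I(x)\setminus A(x)}q(x,y)\,dy\to0$ along every sequence with $\|x\|\to\infty$ on which $\nabla U$ is bounded. Then (a)--(d) hold. These assumptions follow from \eqref{eq:mj}, with no need for $s\le1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:inward}.
\end{proof}

\citet{mj} state their conclusion with the weight $e^{\tau\|x\|}$. Under \eqref{eq:mj} one has $\liminf U(x)/\|x\|\ge\eta/h$, so (b) covers test functions of that size for every $\tau<\eta/h$. The dependence on the starting point in (b) is through $f^{-\beta}$ instead.

We turn to what geometric ergodicity requires of the target. \citet{jt} showed that a chain of random walk type needs an exponential moment, which covers bounded gradients \citep[see also][Theorem 3]{rz}. Theorem 3 of \citet{mj} states this for all positive twice differentiable targets. Its proof, however, takes $\nabla\log f$ to be bounded, which does not follow from those assumptions. The next theorem closes this gap and gives a pointwise bound.

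\begin{theorem}\label{thm:tails}
If DMH is geometrically ergodic, then there is $R$ such that
\begin{equation}\label{eq:double}
\max_{y\in B(x,R)}f(y)\ge2f(x)\qquad\text{for all sufficiently large }\|x\|.
\end{equation}
Moreover $f(x)\le Ce^{-\tau\|x\|}$ for some $C,\tau>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tails}.
\end{proof}

\section{Examples}
\label{sec:ex}
When bounds on the Hessian are available, condition (d) leads to explicit rules for the three tuning parameters.

\begin{proposition}\label{prop:tune}
Let $U-\ell\|x\|^2/2$ and $L\|x\|^2/2-U$ be convex, where $\ell<L$ and $\ell$ may be negative. Suppose that
\begin{equation}\label{eq:tune}
hL<2,\qquad \min\{t,\,t+s-1\}\ge h(2-h\ell).
\end{equation}
Then $\alpha(x,y)\ge\exp\{-\|y-\mu(x)\|^2/(2h(2-hL))\}$ for all $x,y$, and DMH is geometrically ergodic if and only if \eqref{eq:double} holds for some $R$. It is enough that $\liminf_{\|x\|\to\infty}\|\nabla U(x)\|>0$.
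\end{proposition}
\begin{proof}
See Appendix~\ref{app:tune}.
\end{proof}

Every log-concave density satisfies the last condition. So MALA is geometrically ergodic for every log-concave target with $L$-Lipschitz gradient and every $h<2/L$. The proposition also covers the normal and Bernoulli regressions of \citet{mj}. If $X$ is the design matrix, intercept included, and the prior precision has eigenvalues in $[\ell,\ell']$, take $L=\ell'+\omega\|X\|_{op}^2$ with $\omega=\sigma^{-2}$ and $\omega=1/4$ respectively.

Neither threshold in \eqref{eq:tune} can be improved in general. For $d=s=1$ and $U=\lambda x^2/2$ up to a constant, the logarithm of the Hastings ratio is
\[
\tfrac\lambda2(x^2-y^2)\big(1-h(2-h\lambda)/t\big).
\]
Hence $a(x)\to0$ if $h\lambda>2$, and also if $t<h(2-h\lambda)$.

For a target without inward drift, take polar coordinates $(r,\vartheta)$ on $\real^2$. Put $\omega=\vartheta-4\log r$ and $U=r^2(2+\cos\omega)$ up to a constant. The gradient is Lipschitz, with radial component $r(4+2\cos\omega+4\sin\omega)$ and angular component $-r\sin\omega$. These never vanish together for $r>0$, so $\|\nabla U\|\ge cr$, and Proposition~\ref{prop:tune} applies with $\ell=-L$. Yet on each circle the radial component takes the negative value $(4-\sqrt{20})r$. Thus $\limsup\|\mu(x)\|/\|x\|>1$ and $\eta=-\infty$ for every $h$.

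One might hope that the second half of (d) is redundant when $\eta>0$. It is not.

\begin{proposition}\label{prop:counter}
Let $d=t=s=1$ and $h=1/100$. There is an even positive $C^1$ density with $U'\ge100$ on $[1,\infty)$, $\eta=1$ and $\inf a>0$, for which DMH is not geometrically ergodic.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

Inward convergence in \eqref{eq:mj} therefore cannot simply be replaced by $\inf a>0$. Likewise, the lower bound on $\eta$ in Theorem 1 of \citet{rz} cannot be relaxed to $\eta>0$.

\section{An extension to Position-Dependent MALA}
\label{sec:ext}
The particular covariance of DMH plays no part in the two theorems. They extend to position-dependent Langevin proposals of the kind studied by \citet{rz}.

\begin{theorem}
Let $q(x,\cdot)$ be the $\mathrm N_d(\mu(x),\Sigma(x))$ density, where $\mu$ is continuous and $\Sigma$ is Borel with eigenvalues in $[1/\kappa,\kappa]$. Then (a), (b) and (c) of Theorem~\ref{thm:main} are equivalent. Suppose also that
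\[
\mu(x)=x+H(x)\nabla\log f(x)+\Gamma(x),
\]
where $H(x)$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$ and $\|\Gamma(x)\|\le\kappa$. Then Theorem~\ref{thm:main}, Corollary~\ref{cor:steep} and Theorem~\ref{thm:tails} hold in full.
\end{theorem}
\begin{proof}
The proof that (a)--(c) are equivalent uses only \eqref{eq:gauss} and the continuity of $\mu$, $f$ and $q(y,\cdot)$. The remaining arguments use three more facts. First, $q(y,\cdot)$ has convex superlevel sets. Second, $v(x)=\mu(x)-x$ is bounded on a set exactly when $\nabla U$ is. Both remain true. The third is \eqref{eq:climb} below, which in the notation used there now follows from
\[
\Big\langle H(z_u)^{-1}\big(v(z_u)-\Gamma(z_u)\big),\frac{v(z)}{\|v(z)\|}\Big\rangle\ge\frac{\|v(z)\|}{\kappa}-\kappa(\Lambda+1+\kappa).\qedhere
\]
\end{proof}

\section{Concluding Remarks}
Geometric ergodicity of DMH can fail in two ways only: the acceptance rate degenerates, or the chain is trapped near distant states with bounded gradient. The second can happen even when the target satisfies a Poincar\'e inequality, as that of Proposition~\ref{prop:counter} does by the criterion of \citet{muck}. Transferring such an inequality to the chain, as \citet{ap} do for random walk Metropolis, therefore needs more than a bound on the acceptance rate. \citet{lzl} give an example of the opposite kind, in which the Metropolis step creates geometric ergodicity.

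Several of our tools are borrowed. Negative powers of $f$ are the drift functions of \citet{rta} and \citet{jh}. The passage from an $L^2$ gap to a weighted uniform bound adapts the principle that subexponential volume growth makes $L^p$ spectra independent of $p$ \citep{sturm}. The converse uses a path argument in the manner of \citet{ds}. To our knowledge the distance $\rho$ and the counting argument of Lemma~\ref{lem:steep} are new. The results are qualitative and give no useful dependence on $d$, and we do not claim that the numbers of steps in (c) and (d) are the smallest possible.

\begin{thebibliography}{99}
\bibitem[Andrieu and Power(2026)]{ap} C. Andrieu and S. Power. A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. arXiv:2612.42881, 2026.
\bibitem[Diaconis and Stroock(1991)]{ds} P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.}, 1:36--61, 1991.
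\bibitem[Durmus et~al.(2017)]{drvz} A. Durmus, G. O. Roberts, G. Vilmart and K. C. Zygalakis. Fast Langevin based algorithm for MCMC in high dimensions. \emph{Ann. Appl. Probab.}, 27, 2017. arXiv:1507.02166.
\bibitem[Jarner and Hansen(2000)]{jh} S. F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.}, 85:341--361, 2000.
\bibitem[Jarner and Tweedie(2003)]{jt} S. F. Jarner and R. L. Tweedie. Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. \emph{Bernoulli}, 9:559--578, 2003.
\bibitem[Liu and Tong(2026)]{lt} S. Liu and X. T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763, 2026.
\bibitem[Liu et~al.(2026)]{lzl} Y. Liu, P. Zhou and S. Livingstone. A note on diffusive/random-walk behaviour in Metropolis--Hastings algorithms. arXiv:2603.07310, 2026.
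\bibitem[Livingstone et~al.(2019)]{lbbg} S. Livingstone, M. Betancourt, S. Byrne and M. Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. \emph{Bernoulli}, 25, 2019. arXiv:1601.08057.
\bibitem[Mallik and Jones(2017)]{mj} A. Mallik and G. L. Jones. Directional Metropolis-Hastings. arXiv:1710.09759, 2017.
\bibitem[Meyn and Tweedie(2009)]{mt} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.
\bibitem[Muckenhoupt(1972)]{muck} B. Muckenhoupt. Hardy's inequality with weights. \emph{Studia Math.}, 44:31--38, 1972.
\bibitem[Nesterov(2004)]{nest} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Oliviero-Durmus and Moulines(2024)]{odm} A. Oliviero-Durmus and \'E. Moulines. On geometric convergence for the Metropolis-adjusted Langevin algorithm under simple conditions. \emph{Biometrika}, 111, 2024. arXiv:2201.01951.
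\bibitem[Roberts and Rosenthal(1997)]{rr} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.}, 2:13--25, 1997.
\bibitem[Roberts and Tweedie(1996a)]{rta} G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika}, 83:95--110, 1996.
\bibitem[Roberts and Tweedie(1996b)]{rtb} G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. \emph{Bernoulli}, 2:341--363, 1996.
\bibitem[Roberts and Tweedie(2001)]{rtc} G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.}, 38A:37--41, 2001.
\bibitem[Roy and Zhang(2023)]{rz} V. Roy and L. Zhang. Convergence of position-dependent MALA with application to conditional simulation in GLMMs. \emph{J. Comput. Graph. Statist.}, 32, 2023. arXiv:2108.12662.
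\bibitem[Sturm(1993)]{sturm} K.-T. Sturm. On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds. \emph{J. Funct. Anal.}, 118:442--453, 1993.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Parts (i) and (ii) follow from \eqref{eq:gauss} and the definition of $k$. For the upper bound in (i), use $\min\{u,w\}\le u^{1-\beta}w^\beta$.

In (iii), the integral over $E_K(x)^c$ is at most $\eps_K=\int\min\{1/K,be^{-\|u\|^2/b}\}\,du$, which tends to zero. If $\int_Sk(x,y)\,dy\ge\eps$, then $b|S\cap E_K(x)|\ge\eps-\eps_K$, and this exceeds $b/K$ for large $K$.

For (iv), part (iii) gives $K$ with $|E_K(x)|\ge1/K$ for almost every $x$. Given any $x$, take such points $x_j\to x$. The sets $E_K(x_j)$ lie in a common bounded set, so the points $y$ belonging to infinitely many of them form a set of measure at least $1/K$. By continuity, each such $y$ satisfies $\|y-\mu(x)\|^2\le b\log(bK)$ and $f(y)q(y,x)\ge f(x)/K$. Thus $k(x,y)\ge c$ there, and $a(x)\ge c/K$. Finally,
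\[
a(x)f(x)\le\int f(y)q(y,x)\,dy\to0\qquad\text{as }\|x\|\to\infty
\]
by dominated convergence. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use three known facts about an irreducible aperiodic chain with invariant law $\pi$. Write $\Pi\phi=\pi(\phi)$.
\begin{enumerate}[(F1)]
\item If the chain is reversible and geometrically ergodic, then $\|P-\Pi\|_{L^2(\pi)}<1$ \citep{rr,rtc}.
\item If the return time to a small set has an exponential moment that is bounded over starting points in that set, then the chain is geometrically ergodic \citep[Theorem 15.0.1]{mt}.
\item If $V$ is finite, $\inf V>0$, and $PV\le\lambda V+C1_{\sC}$ with $\lambda<1$ and $\sC$ small, then the chain is $V$-uniformly ergodic \citep[Theorem 16.0.1]{mt}.
\end{enumerate}
Clearly (b) implies (a). We show that (a) implies (b), (c) and (d), that (c) implies (a), and that (d) implies (c).

\subsection{(a) implies (b)}
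Applying (F1) to indicator functions gives $c>0$ such that
\begin{equation}\label{eq:flux}
c\,\pi(S)\pi(S^c)\le\int_SP(x,S^c)\,\pi(dx)\qquad\text{for all Borel }S.
\end{equation}
The right side is at most $\int_Sa\,d\pi$. Since $\pi$ has no atoms, $a\ge c$ almost everywhere. By Lemma~\ref{lem:basic}(iv), $\delta:=\inf a>0$ and $f$ vanishes at infinity.

Fix $\beta$, and put $V=f^{-\beta}$ and $p=1/\beta$. By (F1) and Riesz--Thorin interpolation there is $\gamma\in(1-\delta,1)$ with $\|P^n-\Pi\|_{L^p(\pi)}\le2\gamma^n$ for all $n\ge0$. Since $k(x,y)\le bf(y)/f(x)$, H\"older's inequality gives
\[
\int k(x,y)|u(y)|\,dy\le\Big(\int k(x,y)|u(y)|^p\,dy\Big)^{1/p}\le b^\beta V(x)\|u\|_{L^p(\pi)} .
\]
Let $\phi\ge0$ be bounded and $\bar\phi=\phi-\pi(\phi)$. Splitting at the first accepted move,
\[
P^n\bar\phi(x)=(1-a(x))^n\bar\phi(x)+\sum_{j=0}^{n-1}(1-a(x))^j\int k(x,y)P^{n-1-j}\bar\phi(y)\,dy .
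\]
Therefore
\begin{equation}\label{eq:near}
P^n\phi(x)\le\gamma^n\phi(x)+\big(1+2n\gamma^{n-1}b^\beta V(x)\big)\|\phi\|_{L^p(\pi)} .
\end{equation}

Fix $x$ and let $W(y)=V(y)e^{\rho(x,y)}$. By Lemma~\ref{lem:basic}(i) and \eqref{eq:vol},
\[
\frac{PW(y)}{W(y)}\le1+b\int e^{\rho(y,z)-\beta(1-\beta)\rho(y,z)^2/b}\,dz\le C_0,
\]
with $C_0$ independent of $x$ and $y$. In particular $PV\le C_0V$. Put $r=n\log(2C_0)$ and $\phi=V1_{N(x,r)}$. Then
\[
P^n(V-\phi)(x)\le e^{-r}P^nW(x)\le2^{-n}V(x),\qquad\|\phi\|_{L^p(\pi)}=|N(x,r)|^\beta\le Cn^d .
\]
Combining this with \eqref{eq:near} and fixing $n$ large, we obtain
\begin{equation}\label{eq:drift}
P^nV\le V/8+C\qquad\text{on }\real^d.
\end{equation}
The sublevel sets of $V$ are compact, so $P^n$ is $V$-uniformly ergodic by (F3). Since $PV\le C_0V$, so is $P$.

\subsection{(a) implies (c) and (d)}
For $R\ge1$ define
\begin{align*}
Z_R(x)&=\{z\in N(x,R):f(x)/R\le f(z)<2f(x)\},\\
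\Phi_R(x)&=P(x,D_x)+\int_{Z_R(x)}P(z,D_x)\,dz .
\end{align*}
Note that $x\in Z_R(x)$, and that $\Phi_R\le1+2|B_R|$. We first show that (a) implies
\begin{equation}\label{eq:Phi}
\liminf_{\|x\|\to\infty}\Phi_R(x)>0\qquad\text{for some }R.
\end{equation}
Take $\beta=1/2$ in \eqref{eq:drift}. For large $\|x\|$ we have $P^nV(x)\le V(x)/4$, so $P^n(x,D_x)\ge1/2$ by Markov's inequality. By Lemma~\ref{lem:basic}(iii) we may choose $K$ so that the following event has probability at least $1/4$: the first entrance time $T$ to $D_x$ is at most $n$, and every accepted move $y\to z$ up to time $T$ has $z\in E_K(y)$.

On this event, Lemma~\ref{lem:basic}(ii) gives $(bK)^{-n}f(x)\le f(X_j)<2f(x)$ for $j<T$. It then bounds the $\rho$-length of each move before time $T$. Hence $X_{T-1}\in Z_R(x)$ for some $R$ independent of $x$. By induction, the law of $X_j$ is at most $\delta_x$ plus $jb$ times Lebesgue measure. So
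\[
\tfrac14\le\sum_{j<n}\mathrm E\big[1_{Z_R(x)}(X_j)P(X_j,D_x)\big]\le n^2b\,\Phi_R(x),
\]
which proves \eqref{eq:Phi}. Conditions (c) and (d) now follow from the next lemma.

\begin{lemma}\label{lem:short}
Suppose $\delta=\inf a>0$. For every $R$ there is $c>0$ with $p_3\ge c\,\Phi_R$. For every $R$ and $M$ there is $c>0$ with $p_2(x)\ge c\,\Phi_R(x)$ whenever $\|\nabla U(x)\|\le M$.
\end{lemma}
\begin{proof}
Write $Z=Z_R(x)$. Splitting by the first entrance time to $D_x$,
\begin{align*}
p_2(x)&\ge P(x,D_x)+\int_Zk(x,z)P(z,D_x)\,dz,\\
p_3(x)&\ge p_2(x)+\int_Z\Big(\int_{D_x^c}k(x,y)k(y,z)\,dy\Big)P(z,D_x)\,dz .
\end{align*}
For $z\in Z$ we have $\rho_-(x,z)\le R+\|\mu(x)-x\|$. So if $\|\nabla U(x)\|\le M$, then $k(x,z)\ge c$ by Lemma~\ref{lem:basic}(i). This proves the second claim.

For the first claim we may assume $P(x,D_x)<\delta/2$, since $\Phi_R$ is bounded. Take $K$ from Lemma~\ref{lem:basic}(iii) with $\eps=\delta/2$. The set $Y=E_K(x)\setminus D_x$ has measure at least $1/K$, and $\rho_-(x,y)\le C$ on it. Let $z\in Z$. If $\rho_-(x,z)\le R$, then $k(x,z)\ge c$. Otherwise $\rho_+(x,z)\le R$, so every $y\in Y$ has $\rho_-(y,z)\le C+R$ and $f(z)/f(y)\ge1/(2R)$. Then $\int_Yk(x,y)k(y,z)\,dy\ge c$. Inserting these bounds above proves the claim.
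\end{proof}

\subsection{(c) implies (a)}
More generally, suppose that $p_n\ge c_0>0$ outside a closed ball $\sC$, for some $n$.

\emph{Construction of paths.} Given $y\notin\sC$, let $\psi_j(z)$ be the probability that the chain started at $z$ is in $D_y$ at one of the times $0,\dots,j$. This is jointly Borel in $(y,z)$. For $z\notin D_y$ and $1\le j\le n$, splitting at the first accepted move gives
\[
\psi_j(z)\le n\int k(z,w)\psi_{j-1}(w)\,dw .
\]
So if $\psi_j(z)\ge\eps$, the set $\{\psi_{j-1}\ge\eps/(2n)\}$ has $k(z,\cdot)$-mass at least $\eps/(2n)$. Take $K$ from Lemma~\ref{lem:basic}(iii) for the level $c_0/(2n)^n$. Start from $\psi_n(y)\ge c_0$, and repeatedly draw the next point uniformly from the intersection of this set with $E_K(z)$. Since $\psi_0=1_{D_y}$, the resulting random path reaches $D_y$ with certainty in at most $n$ moves. A move from $z$ has conditional density at most $K1_{E_K(z)}\le K^2k(z,\cdot)$.

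Fix an integer $m\ge1$ and $x\notin\sC$. Concatenate such paths to get $Y_0=x,Y_1,\dots$, and stop at the first time $T$ at which $Y_T\in\sC$ or $f(Y_T)\ge2^mf(x)$. Then $1\le T\le nm$, so $Y_T$ has density at most $Knm$. By Lemma~\ref{lem:basic}(ii), there is $R_m$ independent of $x$ such that
\begin{equation}\label{eq:path}
(bK)^{-nm}f(x)\le f(Y_j)<2^mf(x),\qquad\rho(x,Y_j)\le R_m\qquad(j<T).
\end{equation}
If $Y_T\notin\sC$, put $\Delta=\log(f(Y_T)/f(x))\ge m\log2$. Each ratio $f(Y_{j+1})/f(Y_j)$ is at most $e^\Delta(bK)^{nm}$. So each move has $\rho$-length at most $C\sqrt\Delta$, and $\rho(x,Y_T)\le C\Delta^{3/2}$, with $C$ independent of $m$. Consequently, with $c$ independent of $m$,
\begin{equation}\label{eq:end}
f(x)=e^{-\Delta}f(Y_T)\le2^{-m/2}e^{-c\rho(x,Y_T)^{2/3}}f(Y_T).
\end{equation}

\emph{A bound for the killed chain.} Let $\phi\in L^2(\pi)$ vanish on $\sC$, and put
\[
\mathcal E(y)=f(y)\int k(y,z)(\phi(y)-\phi(z))^2\,dz,\qquad\text{so that}\quad\int\mathcal E(y)\,dy=2\langle\phi,(I-P)\phi\rangle_\pi .
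\]
By Cauchy--Schwarz, $\phi(x)^2\le2\phi(Y_T)^2+2nm\sum_{j<T}(\phi(Y_j)-\phi(Y_{j+1}))^2$. Multiply by $f(x)$ and take expectations. By \eqref{eq:path}, \eqref{eq:end} and the density bounds,
\begin{align*}
f(x)\phi(x)^2\le{}&2Knm\,2^{-m/2}\int e^{-c\rho(x,y)^{2/3}}f(y)\phi(y)^2\,dy\\
&+C_m\Big(\mathcal E(x)+\int_{N(x,R_m)}\mathcal E(y)\,dy\Big).
\end{align*}
Integrate over $x\notin\sC$, using \eqref{eq:vol} and the symmetry of $\rho$. The first term contributes at most $Cm2^{-m/2}\|\phi\|^2_{L^2(\pi)}$, which is absorbed into the left side once $m$ is large. Hence $\langle\phi,P\phi\rangle_\pi\le\gamma\|\phi\|^2_{L^2(\pi)}$ for some $\gamma<1$ independent of $\phi$.

The operator $P_0=1_{\sC^c}P1_{\sC^c}$ is self-adjoint and satisfies $|\langle\phi,P_0\phi\rangle_\pi|\le\langle|\phi|,P_0|\phi|\rangle_\pi$. So its norm is at most $\gamma$. From $x\in\sC$, the return time to $\sC$ exceeds $j+1$ with probability
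\[
\int_{\sC^c}k(x,y)P_0^j1(y)\,dy\le\frac{b\gamma^j}{\min_{\sC}f}.
\]
Now (F2) gives (a).

\subsection{(d) implies (c)}
If (c) fails, then $p_3(x_j)\to0$ along a sequence with $\|x_j\|\to\infty$. Since $p_2\le p_3$, condition (d) rules out a subsequence with bounded gradient. The following lemma rules out the other possibility.

\begin{lemma}\label{lem:steep}
If $\delta=\inf a>0$ and $\|\nabla U(x_j)\|\to\infty$, then $p_3(x_j)$ does not tend to zero.
\end{lemma}

The idea is to move a tiny distance along a very large gradient. Either $f$ grows greatly, or $\mu$ travels far. The first case gives moves into $D_x$. In the second, all the intermediate states must also have their proposals accepted, and there is not enough volume to receive them.

\begin{proof}
Suppose $p_3(x_j)\to0$. Write $x=x_j$. All statements are for large $j$, and $o(1)$ refers to $j\to\infty$ with the other parameters fixed. By Lemma~\ref{lem:short}, $\Phi_R(x)=o(1)$ for every $R$.

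Take $K$ from Lemma~\ref{lem:basic}(iii) for the level $\delta/2$, and put $r_0=\sqrt{b\log(2bK)}$. Every set $E_K(z)$ has measure at least $1/K$ and lies in $B(\mu(z),r_0)$. Define
\[
Z(r,\theta)=\{z\in N(x,r):\theta f(x)\le f(z)<2f(x)\}.
\]
Since $P(x,D_x)=o(1)$, the set $E_K(x)\setminus D_x$ has measure at least $1/K$. It lies in $Z(r_0,1/(bK))$ by Lemma~\ref{lem:basic}(ii).

We claim that for each $\theta\in(0,1]$ there is $C_\theta$ such that, for every $r>0$ and every integer $m\ge1$,
\begin{equation}\label{eq:grow}
m\,|Z(r,\theta)|\le C_\theta\,\big|Z\big(r+C_\theta m,\ \theta/(bK)\big)\big|+o(1).
\end{equation}
Apply this $d+1$ times, starting from $Z(r_0,1/(bK))$. By \eqref{eq:vol} we get $m^{d+1}\le Cm^d+o(1)$ with $C$ independent of $m$. This is a contradiction for large $m$, so it remains to prove \eqref{eq:grow}.

Put $Z=Z(r,\theta)$, $v(z)=\mu(z)-z$, $\Lambda=(2r_0+1)m$ and $\eps=\|v(x)\|^{-1/2}=o(1)$. Define
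\begin{align*}
O(w)&=\{y:f(w)q(w,y)\ge\theta f(x)/K\},\\
W_\eps(z)&=\{w\in B(\mu(z),\Lambda+r_0):\operatorname{dist}(z,O(w))\le\eps\},
\end{align*}
and let $W_0(z)$ be the same set with $0$ in place of $\eps$. Each $O(w)$ is closed and convex, possibly empty.

\emph{Step 1: $W_\eps(z)$ is large.} Let $z\in Z$, so that $\|v(z)\|\ge\|v(x)\|-2r$. Put $z_u=z+u\,v(z)/\|v(z)\|$. Let $u^*$ be the largest number in $[0,\eps]$ such that $\|\mu(z_u)-\mu(z)\|\le\Lambda$ for all $u\in[0,u^*]$. For these $u$ we have $\|v(z_u)-v(z)\|\le\Lambda+1$. Since $v=h\nabla\log f$, it follows that, uniformly in $z\in Z$,
\begin{equation}\label{eq:climb}
\frac{d}{du}\log f(z_u)\ge c\,\|v(x)\|\qquad(0\le u\le u^*).
\end{equation}
In particular $f(z_u)\ge\theta f(x)$. Thus $w\in E_K(z_u)$ implies $z_u\in O(w)$, and so $E_K(z_u)\subset W_\eps(z)$.

If $u^*<\eps$, then by continuity $\|\mu(z_u)-\mu(z)\|$ takes each of the values $(2r_0+1)i$, $1\le i\le m$, on $[0,u^*]$. The corresponding sets $E_K(z_u)$ are disjoint, so $|W_\eps(z)|\ge m/K$. If $u^*=\eps$, then $f(z_\eps)\ge\theta e^{c/\eps}f(x)\ge2bKf(x)$, so $E_K(z_\eps)\subset D_x$. In both cases
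\begin{equation}\label{eq:large}
m/K\le|W_\eps(z)\setminus D_x|+m\,|W_\eps(z)\cap D_x| .
\end{equation}

\emph{Step 2: $W_\eps$ may be replaced by $W_0$.} Fix $w$. The points $z\in N(x,r)$ with $0<\operatorname{dist}(z,O(w))\le\eps$ form a set of measure at most $2(|B_{r+1+\eps}|-|B_{r+1}|)$. To see this, intersect $O(w)$ with $B(x,r+1)$ and with $B(\mu(x),r+1)$, and apply Steiner's formula, whose coefficients are monotone under inclusion of convex bodies. Also, every $w\in W_\eps(z)$ with $z\in Z$ lies within $r+\Lambda+r_0$ of $x$ or of $\mu(x)$. By Fubini's theorem,
\[
\int_Z|W_\eps(z)\setminus W_0(z)|\,dz=o(1).
\]

\emph{Step 3: little of $W_0$ lies in $D_x$.} Let $z\in Z$ and $w\in W_0(z)$. Then $f(w)q(w,z)/f(z)\ge\theta/(2K)$ and $q(z,w)\ge b^{-1}e^{-b(\Lambda+r_0)^2}$. So $k(z,w)$ is bounded below independently of $j$. With $R=\max\{r,1/\theta\}$,
\[
\int_Z|W_0(z)\cap D_x|\,dz\le C_{\theta,m}\Phi_R(x)=o(1).
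\]

\emph{Step 4: counting the rest.} Let $z\in Z$ and $w\in W_0(z)\setminus D_x$. Then $f(w)\ge\theta f(x)/(bK)$ and $q(w,z)\ge\theta/(2K)$. The latter gives
\[
\|z-\mu(w)\|\le r_\theta:=\sqrt{b\log(2bK/\theta)} .
\]
Hence $\rho_-(z,w)\le\Lambda+r_0+r_\theta$, and $w$ belongs to $Z'=Z(r+\Lambda+r_0+r_\theta,\theta/(bK))$. Each such $w$ arises only from points $z\in B(\mu(w),r_\theta)$, so
\[
\int_Z|W_0(z)\setminus D_x|\,dz\le|B_{r_\theta}|\,|Z'| .
\]
Integrating \eqref{eq:large} over $Z$ now gives $m|Z|\le K|B_{r_\theta}||Z'|+o(1)$. Since $r_\theta$ does not depend on $r$ or $m$, this is \eqref{eq:grow}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Corollary~\ref{cor:inward}}\label{app:inward}
We check (d). Let $\|x\|\to\infty$ with $\nabla U(x)$ bounded, and choose $K$ with $|E_K(x)|\ge1/K$ for all $x$. The set $E_K(x)$ lies within a bounded distance of $x$. Let $Y$ be its image under $y\mapsto y-\lambda y/\|y\|$, where $\lambda$ is a constant. Far from the origin this map is injective, has Jacobian at least $1/2$, and multiplies $f$ by at least $e^{c\lambda}$. Fixing $\lambda$ large, Lemma~\ref{lem:basic}(ii) gives $Y\subset I(x)\cap D_x$. Also $|Y|\ge1/(2K)$, and $q(x,\cdot)\ge c$ on $Y$. Hence
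\[
p_1(x)\ge\int_{Y\cap A(x)}q(x,y)\,dy\ge c-o(1).
\]

Now assume \eqref{eq:mj}. The third assumption is immediate. The second follows from $h\langle x/\|x\|,\nabla U(x)\rangle\ge\|x\|-\|\mu(x)\|$. For large $\|x\|$, the set $I(x)$ contains a ball of fixed radius around $\mu(x)$. So $a(x)\ge\int_{A(x)}q(x,y)\,dy\ge c-o(1)$, which gives the first. \qed

\section{Proof of Theorem~\ref{thm:tails}}\label{app:tails}
We use a standard variational device. Suppose $f<2f(x)$ on $B(x,r)$. Then $U(y)+r^{-2}\|y-x\|^2\log2$ exceeds $U(x)$ on the boundary of this ball, so it attains its minimum over the ball at an interior point $x'$. This point satisfies
\begin{equation}\label{eq:flat}
x'\in B(x,r),\qquad f(x')\ge f(x),\qquad\|\nabla U(x')\|\le2/r .
\end{equation}

Let $\|x\|$ be large. Either $B(x,1)$ meets $D_x$, or \eqref{eq:flat} holds with $r=1$. In the second case, \eqref{eq:Phi} and \eqref{eq:vol} give $z\in Z_R(x')$ with $P(z,D_{x'})\ge c$. By Lemma~\ref{lem:basic}(ii) and (iii), some $w\in D_{x'}\subset D_x$ lies within a bounded distance of $\mu(z)$. Moreover $\|\mu(z)-x'\|\le R+\|\mu(x')-x'\|\le C$. This proves \eqref{eq:double}, after enlarging $R$.

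Say \eqref{eq:double} holds for $\|x\|>r_1$. Since $f$ is bounded, repeated use of \eqref{eq:double} leads from $x$ into $B_{r_1}$, and this takes at least $(\|x\|-r_1)/R$ steps. Therefore $f(x)\le2^{-(\|x\|-r_1)/R}\sup f$. \qed

\section{Proof of Proposition~\ref{prop:tune}}\label{app:tune}
Put $z=x-y$, $\xi=y-\mu(x)$, $w=\nabla U(x)-\nabla U(y)-\ell z$, and
\[
\nu=h(2-h\ell)=h^2(L-\ell)+h(2-hL).
\]
The function $U-\ell\|\cdot\|^2/2$ is convex with $(L-\ell)$-Lipschitz gradient. By \citet[Theorem 2.1.5]{nest},
\[
U(x)-U(y)\ge\langle\nabla U(y),z\rangle+\frac\ell2\|z\|^2+\frac{\|w\|^2}{2(L-\ell)} .
\]
Since $x-\mu(y)=z+h\nabla U(y)$ and $hw-\xi=(1-h\ell)z-h\nabla U(y)$,
\[
\|x-\mu(y)\|^2-\|hw-\xi\|^2=2\nu\Big(\langle\nabla U(y),z\rangle+\frac\ell2\|z\|^2\Big).
\]
The determinant of $\Sigma$ is constant and its eigenvalues are at least $\nu$. So the logarithm of the Hastings ratio is at least
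\[
U(x)-U(y)-\frac{\|x-\mu(y)\|^2}{2\nu}\ge\frac{\|w\|^2}{2(L-\ell)}-\frac{\|hw-\xi\|^2}{2\nu}\ge-\frac{\|\xi\|^2}{2h(2-hL)},
\]
where the last step is Cauchy--Schwarz. This is the bound on $\alpha$, and it gives $\inf a>0$.

Condition \eqref{eq:double} is necessary by Theorem~\ref{thm:tails}. Conversely, assume it, and let $\|x\|\to\infty$ with $\nabla U(x)$ bounded. There is $x'\in B(x,2R)$ with $f(x')\ge4f(x)$. As $\nabla U$ is Lipschitz, it is bounded on $B(x,2R+1)$. So a ball of fixed radius around $x'$ lies in $D_x$, and $\rho_-(x,\cdot)$ is bounded on that ball. Lemma~\ref{lem:basic}(i) gives $p_1(x)\ge c$, and (d) holds. Finally, if $\liminf\|\nabla U\|>0$, then \eqref{eq:flat} with $r$ large shows that \eqref{eq:double} holds. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
The potential has a sequence of steep cliffs. Below each cliff its slope is tuned so that moves from the edge are accepted, while moves from just above the edge are not.

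\emph{Construction.} Let $U$ be even. For $x\ge0$ set $hU'(x)=\min\{x,1\}$, except on the blocks $[8N^3,10N^3]$, where $N$ runs through the sufficiently large powers of $2$. Near a block we use the coordinate $u=10N^3-x$. Write $v(u)=hU'(x)$ and
\[
F(u)=U(10N^3)-U(x)=100\int_0^uv .
\]
A proposal from $u$ is $\mathrm N(u+v(u),1)$. Up to a fixed factor, $k(u,w)$ equals $\exp\min\{-\frac12(w-u-v(u))^2,\Delta(u,w)\}$, where
\[
\Delta(u,w)=F(w)-F(u)-\tfrac12(w+v(w)-u)^2 .
\]
Define $v$ on $[0,2N^3]$ in three pieces.
\begin{itemize}
\item On $[0,1]$ it is piecewise linear, with values $1,v^*,v^*,N-1$ at $0,N^{-2},1-N^{-2},1$. We choose $v^*$ so that $F(1)=N^2/2$. Then $v^*\sim N^2/200$.
\item On $[1,\sqrt N]$ let $v(u)=G(u)-u$, where $G(1)=N$ and $G'=100(1-u/G)$. Here $G\ge N$ and $50\le G'\le100$. Since $GG'=100v$, we have $F=G^2/2$.
\item On $[\sqrt N,2N^3]$ let $v(u)=\max\{1,\min\{v(\sqrt N)+(u-\sqrt N)/2,\ N^3-u/2\}\}$.
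\end{itemize}
Then $U$ is $C^1$, and $1\le hU'(x)\le x$ for $x\ge1$, with $hU'=1$ between the blocks. So $e^{-U}$ can be normalized, and $\eta=1$. On $[1,N^2]$ we have
\begin{equation}\label{eq:slack}
w/2\le v(w)\le2N+w/2,\qquad F(w)\ge\tfrac12(w+v(w))^2 .
\end{equation}
The last inequality is an equality up to $\sqrt N$. Beyond that point the difference of its two sides has derivative $100v-\frac32(w+v)>0$.

\emph{The acceptance rate is bounded below.} A point outside the blocks and their mirror images lies in a unit interval on which $|hU'|\le1$. There $a\ge c$ by Lemma~\ref{lem:basic}(i). For $u\in[0,2N^3]$ it suffices to show that $\Delta(u,w)\ge-1$ whenever $0\le w-u-v(u)\le1$.
\begin{itemize}
\item If $u\le N^{-2}$, then $F(u)\le1$ and $w\in[1,N^2]$. So \eqref{eq:slack} gives $\Delta\ge-1$.
\item If $N^{-2}\le u\le1$, then $w\in[N-1,N^2]$. By \eqref{eq:slack}, $v(w)\le3w$ and $F(w)-F(1)\ge25(w^2-1)$. So $\Delta\ge25(w^2-1)-8w^2\ge0$.
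\item If $u\ge1$, then $v'\ge-1/2$ almost everywhere on $[u,w]$, so $F(w)-F(u)\ge75v(u)^2$. Also $w-u\le2v(u)$. The function $v$ increases by at most $100\sqrt N\le N-1$ on $[1,\sqrt N]$, where $v\ge N-1$, and has slope at most $1/2$ afterwards. Hence $v(w)\le3v(u)$, and $\Delta\ge75v(u)^2-\frac12(5v(u))^2\ge0$.
\end{itemize}

\emph{The chain is not geometrically ergodic.} Let $S_N=[10N^3,\infty)$, which is the set $\{u\le0\}$. Fix $u<0$. For large $N$, the proposal from $u$ is $\mathrm N(u+1,1)$ and $F(u)=100u$. As $N\to\infty$ with $w>1$ fixed,
\[
\Delta(u,w)=\tfrac12G(w)^2-100u-\tfrac12(G(w)-u)^2\le(N-100)u\to-\infty .
\]
With $0<w<1$ fixed, $\Delta(u,w)\le N^2/2-100u-(v^*)^2/2\to-\infty$ as well. By dominated convergence, the probability of leaving $S_N$ from $u$ tends to zero. On $u\le0$, the density relative to its value at $u=0$ is at most $e^{100u}$, with equality on $[-1,0]$. A second use of dominated convergence gives
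\[
\frac1{\pi(S_N)}\int_{S_N}P(x,S_N^c)\,\pi(dx)\to0 .
\]
Since $\pi(S_N^c)\ge1/2$, the necessary condition \eqref{eq:flux} fails. \qed

\end{document}
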